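# Outlying eigenvalues of the sample correlation matrix of panel random-coefficient AR(1) data with a common shock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many principal components are produced by one common shock in a panel of $N$ random-coefficient AR(1) series of length $n$, when the density of the autoregressive coefficient behaves as $(1-x)^{\beta-1}$ at the unit root. For $N/n\to\gamma$ and Gaussian idiosyncratic shocks, the sample correlation matrix has asymptotically $\log^2N/(2\pi^2\beta)$ eigenvalues above any fixed level beyond its bulk. We also find the second term of this count. It shows that the spectrum has no gap: the outliers fill the half-line to the right of the bulk, with an explicit density of order $\log N$. For arbitrary growth of $N$ and $n$ we locate all eigenvalues above the noise level. As applications, we obtain the number of factors selected by the Bai–Ng criteria and an estimator of $\beta$ that ignores the time order of the data.

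## 1 Introduction

Economic units often react to the same shock at different speeds. A simple model of this situation is the panel of stationary random-coefficient AR(1) processes
$$X_i(t)=a_iX_i(t-1)+b_i\eta(t)+c_i\xi_i(t),\qquad 1\le i\le N,\quad 1\le t\le n,\tag{1.1}$$
with a common shock $\eta$ and idiosyncratic shocks $\xi_i$. Since Granger [9], special attention has been paid to coefficient densities satisfying $g(x)\sim g_1(1-x)^{\beta-1}$ as $x\uparrow1$, which give long memory for $1<\beta\le2$. Leipus, Philippe, Pilipauskaitė and Surgailis [15] estimated the distribution of $a_i$ in (1.1) from the individual autocorrelations. In their work the dependence between the series is a nuisance.

Such dependence is usually examined through the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of the sample correlation matrix $R$. With finitely many static factors, a few eigenvalues separate from the rest, and the methods of [1, 2, 18] count them. However, heterogeneous autoregressive filters of one shock span an infinite-dimensional space. This is a standard motivation for generalized dynamic factor models, see Forni et al. [7], as well as [8, 16] and, for long memory, Wen and Hurvich [20]. To our knowledge, it has not been asked how many of these factors are visible in a sample, or where their eigenvalues lie.

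Outliers caused by a perturbation of fixed rank are described in [3, 5]. Huang [12] allowed growing rank under isotropic noise, and Hisakado [11] discussed a cascade of outliers governed by a compact operator. In (1.1) the factor strengths range from order $N$ down to zero. Moreover, the signal is not in generic position relative to the noise, since both are filtered by the same $a_i$. The resulting eigenvalues come from the common shock and differ from the spurious factors of nonstationary panels [19].

Let $\mathcal N(x):=\#\{k:\lambda_k>x\}$. Our main result, Theorem 4.1, states that for $N/n\to\gamma$ and every $x$ beyond the edge of the bulk,
$$\mathcal N(x)=\frac{\log^2N}{2\pi^2\beta}+\frac{\log N}{\pi^2\beta}\,\log\big(4^{\beta+1}\pi g_1\Theta(x)\big)+o_p(\log N).\tag{1.2}$$
The function $\Theta$ is strictly decreasing and is given by a fixed-point equation. Hence every interval beyond the bulk contains a diverging number of eigenvalues.

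Section 2 introduces the assumptions and a static representation of the panel. Section 3 treats the large eigenvalues without any relation between $N$ and $n$. Section 4 proves (1.2), and Section 5 gives statistical consequences. Two auxiliary propositions are proved in the Appendix.

Throughout, $m:=N\wedge n\to\infty$ and $C$ is a generic constant. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, $\mu_k(M)$ for the $k$th largest eigenvalue of $M$, and $\nu(M,y)$ for the number of its singular values above $y$.

## 2 Static factors generated by the common shock

**Assumption A₁** The $\eta(t)$ are i.i.d. with mean 0, variance 1 and finite fourth moment.

**Assumption A₂** The $\xi_i(t)$ are i.i.d. and sub-Gaussian, with mean 0 and variance 1.

**Assumption A₃** The $(b_i,c_i)$ are i.i.d. copies of $(b,c)$, where $b^2+c^2>0$ a.s. and $\Pr(b\ne0)>0$.

**Assumption A₄** The $a_i$ are i.i.d. copies of $a\in(0,1)$ with density $g$. For some $\alpha\ge1$, $\beta>1$ and $g_1>0$,
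$$C^{-1}x^{\alpha-1}\le(1-x)^{1-\beta}g(x)\le C,\qquad \lim_{x\uparrow1}(1-x)^{1-\beta}g(x)=g_1.$$

**Assumption A₅** The four families above are mutually independent.

**Remark 2.1** Both Beta-type families used in [15] satisfy A₄. Put $\ell(a):=(1+a)/(1-a)$. The restriction $\beta>1$ is equivalent to $\mathrm E\ell(a)<\infty$, which is also assumed there.

Let $(\rho_i,\sigma_i):=(b_i,c_i)/(b_i^2+c_i^2)^{1/2}$, and set
$$\kappa:=\mathrm E\rho^2\in(0,1],\qquad K:=4^{\beta+1}\pi g_1 .$$
For $|x|<1$ define the unit vector $\varphi(x):=(1-x^2)^{1/2}(1,x,x^2,\dots)^\top$ in $\ell^2$. For a bounded function $\omega$ define the Hankel matrices
$$H_\omega:=\mathrm E\,\omega(a)\varphi(a)\varphi(a)^\top,\qquad H:=H_1 .$$
Let $h_1\ge h_2\ge\dots$ be the eigenvalues of $H$ and $e_1,e_2,\dots$ its orthonormal eigenvectors. Note that $\sum_k h_k=1$.

**Proposition 2.1** *Under A₄, for every continuous $\omega>0$ on $[0,1]$,*
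$$\mu_k(H_\omega)\sim\omega(1)Ke^{-\pi\sqrt{2\beta k}},\qquad k\to\infty.$$
*In particular, $h_{k+1}/h_k\to1$ and*
$$\#\{k:h_k>\tau\}=\frac{\log^2(K/\tau)}{2\pi^2\beta}+o(\log(1/\tau)),\qquad\tau\downarrow0.\tag{2.1}$$

*Proof.* This is given in the Appendix.

The asymptotics of the logarithms of such eigenvalues are due to Widom [21]. Counting eigenvalues in a fixed interval requires the finer form above.

Write $R=YY^\top$, where the $i$th row of $Y$ is the centered sample of $X_i$, scaled to unit length. This is well defined a.s., since $X_i(2)-X_i(1)$ is a.s. a nonzero analytic function of $a_i$. Fix $1<\beta_1<\beta$ and let
$$d:=\#\{k:h_k\ge m^{-\beta_1}\}=O(\log^2m).$$
Define the $N\times d$ loadings $A$, the $d\times n$ factors $F$ and the $N\times n$ noise $W$ by
$$A_{ik}:=\rho_i\langle\varphi(a_i),e_k\rangle,\quad F_{kt}:=\sum_{j\ge0}e_k(j)\eta(t-j),\quad W_{it}:=\sigma_i(1-a_i^2)^{1/2}\sum_{j\ge0}a_i^j\xi_i(t-j).$$

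For an operator $M$ on $\ell^2$ put $[M]:=(\langle e_k,Me_l\rangle)_{k,l\le d}$. For a continuous, even, $2\pi$-periodic function $v$, let $T_v$ be the Toeplitz operator on $\ell^2$ with symbol $v$. Let $C_v$ be the $n\times n$ circulant matrix with eigenvalues $v(\theta_j)$, where $\theta_j:=2\pi j/n$.

**Proposition 2.2** *Let A₁–A₅ hold.*

*(i) $Y=n^{-1/2}(AF+W)+\Delta$, where $\mathrm E\|\Delta\|_F^2\le CN/m$ and $\mathrm E\|W\|^2\le C(N+n)$.*

*(ii) For every $v$ as above, $\|n^{-1}FC_vF^\top-[T_v]\|\to_p0$.*

*(iii) Let $u$ be bounded and measurable, $U:=\operatorname{diag}(u(a_i,\sigma_i))$ and $\omega(x):=\mathrm E\rho^2u(x,\sigma)$. For $0<\tau\le1$,*
$$N^{-1}A^\top UA=[H_\omega]+([H]+\tau)^{1/2}\,\Xi\,([H]+\tau)^{1/2},\qquad \mathrm E\|\Xi\|_F^2\le\frac{C}{N\tau}.$$

*Proof.* This is given in the Appendix.

## 3 Asymptotics of the large eigenvalues

**Theorem 3.1** *Let A₁–A₅ hold and $N,n\to\infty$ in any manner. For every $\varepsilon>0$,*
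$$\max_{k\le N}\big(|\lambda_k-\kappa Nh_k|-\varepsilon Nh_k\big)_+=O_p(N/m).\tag{3.1}$$
*If $\tau\to0$ and $m\tau\to\infty$, then $\lambda_k/(\kappa Nh_k)\to_p1$ uniformly over $\{k:h_k\ge\tau\}$, and*
$$\mathcal N(N\tau)=\frac{\log^2(\kappa K/\tau)}{2\pi^2\beta}+o_p(\log(1/\tau)).$$

*Proof.* By Proposition 2.2(i) and Weyl's inequality, the singular values of $Y$ and of $n^{-1/2}AF$ differ by $O_p((N/m)^{1/2})$, uniformly in the index. By (ii) with $v=1$, the latter equal those of $A$ up to a uniform factor $1+o_p(1)$.

Apply (iii) with $u=1$ and $\tau=M/m$ for a constant $M$. With probability at least $1-C/(M\varepsilon^2)$ we have $\|\Xi\|\le\varepsilon$, and then
$$|\mu_k(A^\top A)-\kappa Nh_k|\le\varepsilon N(h_k+M/m),\qquad k\le d.$$
For $k>d$, the $k$th singular value of $A$ is zero and $h_k\le1/m$. Squaring and using $2st\le\varepsilon s^2+t^2/\varepsilon$ gives (3.1), since $\varepsilon$ and $M$ are arbitrary. The other statements follow from (3.1) and (2.1). $\square$

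**Remark 3.1** If $\kappa<1$, the order $N/m$ in (3.1) cannot be reduced. Indeed, for $k=o(m)$ the first $k$ eigenvalues sum to at most $(\kappa+o_p(1))N$, while $R$ has trace $N$ and rank at most $m$. Hence $\lambda_k\ge(1-\kappa-o_p(1))N/m$.

## 4 Distribution of the outliers

Let $N/n\to\gamma\in(0,\infty)$. Eigenvalues of order one are now displaced by the noise. Put
$$P_a(\theta):=\frac{1-a^2}{|1-ae^{\mathrm i\theta}|^2}\le\ell(a),\qquad \mathcal Pv(a):=\frac1{2\pi}\int_{-\pi}^\pi P_a(\theta)v(\theta)\,d\theta,\qquad\mathcal Pv(1):=v(0).$$
For continuous $v$, the function $\mathcal Pv$ is continuous on $[0,1]$. Consider the system
$$u(a,\sigma)=\frac1{1-\sigma^2\mathcal Pv(a)},\qquad v(\theta)=\frac1{x-\gamma\,\mathrm E[\sigma^2P_a(\theta)u(a,\sigma)]},\tag{4.1}$$
where $u$ is defined on $[0,1]\times\operatorname{supp}\sigma$. These are the equations of a Gram matrix with a variance profile, cf. [10], although our profile is unbounded.

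Expanding the right-hand sides as geometric series determines unique formal power series $u=1+\cdots$ and $v=x^{-1}+\cdots$ in $1/x$. Their coefficients are nonnegative and, since $\mathrm E\ell(a)<\infty$, continuous. For $x>0$ denote their possibly infinite sums by $u_x,v_x$, and define
$$x_+:=\inf\Big\{x>0:\int_{-\pi}^\pi v_x(\theta)\,d\theta<\infty\Big\}.$$

**Lemma 4.1** *We have $x_+<\infty$. For $x>x_+$, both series converge uniformly and solve (4.1).*

*Proof.* For $x\ge4\max(1,\gamma\mathrm E\ell(a))$, the iterates of (4.1) started at zero stay below $(2,2/x)$ and increase to $(u_x,v_x)$. Thus $x_+<\infty$.

Let $x>x_1>x_+$. By Tonelli's theorem, $(u_{x_1},v_{x_1})$ satisfies (4.1) in its geometric series form. As $v_{x_1}$ is finite a.e., we have $\gamma\mathrm E[\sigma^2P_a(\theta)u_{x_1}]\le x_1$ for a.e. $\theta$. Hence $u_{x_1}<\infty$ a.s., so $\sigma^2\mathcal Pv_{x_1}(a)\le1$ a.s. By lower semicontinuity, both inequalities hold everywhere.

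Since $u_x\le u_{x_1}$ and $v_x\le(x_1/x)v_{x_1}$, it follows that $v_x\le1/(x-x_1)$ and $u_x\le x/(x-x_1)$. Boundedness at every $x>x_+$ implies uniform convergence of the power series. $\square$

For $x>x_+$ define
$$\Theta(x):=v_x(0)\,\mathrm E\frac{\rho^2}{1-\sigma^2v_x(0)}.$$
The function $x\Theta(x)$ is a power series in $1/x$ with nonnegative coefficients and constant term $\kappa$. It is therefore continuous and nonincreasing.

**Theorem 4.1** *Let A₁–A₅ hold with Gaussian $\xi_i(t)$, and let $N/n\to\gamma\in(0,\infty)$. The empirical distribution of the eigenvalues of $R$ converges in probability to a law whose support has right endpoint $x_+$. For every $x>x_+$,*
$$\mathcal N(x)=\frac{\log^2(KN\Theta(x))}{2\pi^2\beta}+o_p(\log N).\tag{4.2}$$
*In particular, for $x_+<x<x'$,*
$$\frac{\#\{k:x<\lambda_k\le x'\}}{\log N}\ \to_p\ \frac1{\pi^2\beta}\log\frac{\Theta(x)}{\Theta(x')}\ \ge\ \frac1{\pi^2\beta}\log\frac{x'}x.\tag{4.3}$$

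We use the norm bound of Bandeira, Boedihardjo and van Handel, combined with Lehner's formula, see [4, Section 2]. Let $\mathcal X$ be a symmetric matrix of order $M$ with zero diagonal and independent centered Gaussian entries above it. Suppose that the variances satisfy $s_{pq}\le\delta$ and $\sum_qs_{pq}\le C_0$. Then, for any $z_p>0$ and $t\ge0$, with probability at least $1-e^{-t^2}$,
$$\|\mathcal X\|\le\max_p\Big(z_p^{-1}+\sum_qs_{pq}z_q\Big)+C(C_0\delta)^{1/4}(\log M)^{3/4}+C\delta^{1/2}t.\tag{4.4}$$

*Proof of Theorem 4.1.* Fix $x>x_+$ and put $y:=\sqrt x$, $u:=u_x$, $v:=v_x$. Define $U$ and $\omega$ as in Proposition 2.2(iii).

In Steps 1 and 2 we condition on $\eta$ and on the coefficients. Since $\ell(a)$ has a finite moment of some order greater than one, almost surely
$$\sum_{i\le N}\ell(a_i)=O(N),\qquad\delta:=n^{-1}\max_{i\le N}\ell(a_i)=O(N^{-c_0})\quad\text{for some }c_0>0.$$
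In particular, $\max_ia_i^n\to0$.

*Step 1: periodic noise.* Let $W^\circ$ solve
$$W^\circ_{it}=a_iW^\circ_{i,t-1}+\sigma_i(1-a_i^2)^{1/2}\xi_i(t),\quad 1\le t\le n,\qquad W^\circ_{i0}=W^\circ_{in}.$$
Then $W_{it}-W^\circ_{it}=a_i^t(W_{i0}-W^\circ_{i0})$ and $\operatorname{var}W^\circ_{i0}\le(1+a_i^n)/(1-a_i^n)$. Therefore $\|W-W^\circ\|_F^2=O_p(N)$. By Proposition 2.2(i), the matrix $Y^\circ:=n^{-1/2}(AF+W^\circ)$ satisfies, unconditionally, $\|Y-Y^\circ\|_F=O_p(1)$. Ky Fan's inequality gives
$$\nu(Y,y+\varepsilon)\le\nu(Y^\circ,y)+\varepsilon^{-2}\|Y-Y^\circ\|_F^2,$$
and the same with $Y$ and $Y^\circ$ exchanged. As $\Theta$ is continuous, it suffices to prove the theorem for $Y^\circ$.

In the real Fourier basis of $\mathbb R^n$, the entries of $n^{-1/2}W^\circ$ are independent, with variances $\sigma_i^2P_{a_i}(\theta_j)/n\le\delta$. Working in this basis, set
$$\mathcal X:=n^{-1/2}\begin{pmatrix}0&W^\circ\\W^{\circ\top}&0\end{pmatrix},\qquad\mathcal A:=n^{-1/2}\begin{pmatrix}0&AF\\(AF)^\top&0\end{pmatrix},\qquad\mathcal Z:=\begin{pmatrix}U/y&0\\0&yC_v\end{pmatrix}.$$
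The variances $s_{pq}$ of $\mathcal X$ have bounded row sums. The matrix $\mathcal Z$ is diagonal, with entries $z_p\ge1/y$.

*Step 2: the resolvent.* Let $\Pi$ project onto $\operatorname{ran}A\oplus\operatorname{ran}F^\top$, a space of dimension at most $2d$. We show that
$$\|\mathcal X\|\le\sqrt{x_+}+o_p(1),\qquad\|\Pi\{(y-\mathcal X)^{-1}-\mathcal Z\}\Pi\|\to_p0.\tag{4.5}$$

For continuous $f(\theta)$ and $\tilde f(a,\sigma)$,
$$\begin{aligned}&\max_i\Big|n^{-1}\sum_jP_{a_i}(\theta_j)f(\theta_j)-\mathcal Pf(a_i)\Big|\to0,\\&\sup_\theta\Big|n^{-1}\sum_i\sigma_i^2P_{a_i}(\theta)\tilde f(a_i,\sigma_i)-\gamma\mathrm E[\sigma^2P_a(\theta)\tilde f(a,\sigma)]\Big|\to0\quad\text{a.s.}\end{aligned}\tag{4.6}$$
Indeed, for $f=e^{\mathrm ik\theta}$ the first average equals $\sum_{r\in\mathbb Z}a_i^{|k+rn|}$, and general periodic $f$ follow by uniform approximation. The second relation is the uniform law of large numbers with envelope $C\ell(a)$.

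By (4.1) and (4.6), $z_p^{-1}+\sum_qs_{pq}z_q=y+o(1)$ uniformly in $p$. Since $x>x_+$ is arbitrary, (4.4) gives the first part of (4.5). It also shows that every moment of $\|\mathcal X\|$ stays bounded.

For fixed $k$ and unit vectors $f,f'$, the Gaussian Poincaré inequality yields
$$\operatorname{var}\langle f,\mathcal X^kf'\rangle\le2\delta k^2\,\mathrm E\|\mathcal X\|^{2k-2}=O(\delta).\tag{4.7}$$
The matrix $\mathrm E\mathcal X^k$ is diagonal, because conjugation by diagonal sign matrices preserves the law of $\mathcal X$. Gaussian integration by parts gives
$$\mathrm E(\mathcal X^{k+1})_{pp}=\sum_{l=0}^{k-1}\sum_qs_{pq}\,\mathrm E\big[(\mathcal X^l)_{qq}(\mathcal X^{k-1-l})_{pp}+(\mathcal X^l)_{qp}(\mathcal X^{k-1-l})_{qp}\big].$$
The second products contribute $O(\delta)$ by the Cauchy–Schwarz inequality. The expectations of the first products factorize up to $O(\delta)$ by (4.7).

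Now expand $z_p=\sum_{k\ge0}z_p^{(k)}y^{-k-1}$. By (4.1) and (4.6), $z_p^{(0)}=1$ and, uniformly in $p$,
$$z_p^{(k+1)}=\sum_{l=0}^{k-1}\sum_qs_{pq}z_q^{(l)}z_p^{(k-1-l)}+o(1).$$
Induction on $k$ shows that $\max_p|\mathrm E(\mathcal X^k)_{pp}-z_p^{(k)}|\to0$. As $d^2\delta\to0$, (4.7) then implies
$$\|\Pi\{\mathcal X^k-\operatorname{diag}(z_p^{(k)})\}\Pi\|\to_p0.$$
The Neumann series of $(y-\mathcal X)^{-1}$ has uniformly small tails by the norm bound, and so does the series of $z_p$ by Lemma 4.1. This proves (4.5).

The same moment calculation shows that the spectral distribution of $n^{-1}W^{\circ\top}W^\circ$ converges in probability. The $k$th moment of the limit is the coefficient of $x^{-k-1}$ in $(2\pi)^{-1}\int v_x$, so its support ends at $x_+$. Since $AF$ has rank $o(N)$, the first assertion of the theorem follows.

*Step 3: removal of the noise.* With probability tending to one, $Q:=(y-\mathcal X)^{-1}$ is positive definite. The number $\nu(Y^\circ,y)$ of eigenvalues of $\mathcal X+\mathcal A$ above $y$ then equals the number of eigenvalues of $Q^{1/2}\mathcal AQ^{1/2}$ above 1.

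As $\mathcal A=\Pi\mathcal A\Pi$, this is the number of positive eigenvalues of $\mathcal A-(\Pi Q\Pi)^{-1}$ on $\operatorname{ran}\Pi$, which is monotone in $\Pi Q\Pi$. By (4.5), $\Pi Q\Pi$ lies between $(1\pm\varepsilon)^{-1}\Pi\mathcal Z\Pi$ with probability tending to one. On that event,
$$\nu(M,1+\varepsilon)\le\nu(Y^\circ,y)\le\nu(M,1-\varepsilon),\qquad M:=n^{-1/2}U^{1/2}AFC_v^{1/2}.\tag{4.8}$$

*Step 4: reduction to a Hankel matrix.* The nonzero squared singular values of $M$ are the nonzero eigenvalues of $(A^\top UA)(n^{-1}FC_vF^\top)$. Since $T_v\ge1/x$, Proposition 2.2(ii) places the second factor between $(1\pm\varepsilon)[T_v]$ with probability tending to one.

Apply Proposition 2.2(iii) with $\tau=1/N$. Then $\|\Xi\|_F=O_p(1)$, so $\Xi$ is the sum of two symmetric matrices, one of norm at most $\varepsilon$ and one of rank $O_p(1)$. Also $\omega\ge\kappa$. Thus, up to a term of rank $O_p(1)$, the first factor lies between $(1\pm C\varepsilon)N[H_\omega]\pm\varepsilon I$.

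Let $\Pi_d$ project onto the span of $e_1,\dots,e_d$. The eigenvalues of $[H_\omega][T_v]$ are the squared singular values of $H_\omega^{1/2}\Pi_dT_v^{1/2}$, and
$$\|H_\omega^{1/2}(I-\Pi_d)\|^2\le Ch_{d+1}=o(1/N).$$
Consequently, with probability tending to one, $\nu(Y^\circ,y)$ lies between the two numbers
$$\#\{k:N\mu_k(H_\omega^{1/2}T_vH_\omega^{1/2})>1\pm C\varepsilon\}\mp O_p(1).\tag{4.9}$$

By uniform approximation and the Fejér–Riesz theorem, $v$ lies between $(1\pm\varepsilon)|r(e^{\mathrm i\theta})|^2$ for a real polynomial $r$ without zeros in the closed unit disc. Let $S$ be the shift on $\ell^2$. Then $T_{|r|^2}=r(S)^*r(S)$ differs from $r(S)r(S)^*$ by an operator of finite rank. Moreover, $S^*\varphi(a)=a\varphi(a)$, so
$$r(S)^*H_\omega r(S)=H_{\omega r^2}.$$
Apply Proposition 2.1 to $\omega r^2$. A bounded shift of the index does not affect its conclusion, and $\varepsilon$ is arbitrary. Hence
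$$\mu_k(H_\omega^{1/2}T_vH_\omega^{1/2})\sim\omega(1)v(0)h_k=\Theta(x)h_k.$$
By (2.1), both counts in (4.9) equal $\log^2(KN\Theta(x))/(2\pi^2\beta)+O(\varepsilon\log N)$. This proves (4.2). Subtraction and the monotonicity of $x\Theta(x)$ give (4.3). $\square$

**Remark 4.1** By (4.3), the largest gap between eigenvalues in any compact subinterval of $(x_+,\infty)$ tends to zero in probability. The separation between factors and noise underlying [1, 18] is therefore absent. We make no claim about the case $\beta\le1$, or about levels $x$ that approach $x_+$ with $N$.

## 5 Estimation of the number of factors and of the memory parameter

Let $V(k):=N^{-1}\sum_{j>k}\lambda_j$. The information criteria of Bai and Ng [2], applied to standardized data, select
$$\widehat k\in\operatorname*{argmin}_{0\le k\le k_{\max}}\{\log V(k)+k\tau\},$$
where the penalty satisfies $\tau\to0$ and $m\tau\to\infty$.

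**Corollary 5.1** *Let A₁–A₅ hold, $\kappa<1$ and $\log^2m\le k_{\max}=o(m)$. Then*
$$\widehat k=\frac1{2\pi^2\beta}\log^2\frac{\kappa K}{(1-\kappa)\tau}+o_p(\log(1/\tau)).$$
*For the usual penalties $\tau\asymp(\log m)/m$, this gives $\widehat k/\log^2m\to_p1/(2\pi^2\beta)$.*

*Proof.* By (3.1), $V(k)=1-\kappa\sum_{j\le k}h_j+o_p(1)$ uniformly in $k\le k_{\max}$. The criterion decreases from $k-1$ to $k$ exactly when $\lambda_k/N>(e^\tau-1)V(k)$.

With probability tending to one, this holds for all $k$ with $\kappa h_k>(1+\varepsilon)(1-\kappa)\tau$. Indeed, $\lambda_k/N$ has a positive limit for each fixed $k$. Beyond a large fixed index, $V(k)\le(1+\varepsilon/4)(1-\kappa)$ and (3.1) applies. Likewise, the criterion increases at all $k\le k_{\max}$ with $\kappa h_k\le(1-\varepsilon)(1-\kappa)\tau$. The claim follows from (2.1). $\square$

**Corollary 5.2** *Let A₁–A₅ hold, $k\to\infty$ and $k=o(\log^2m)$. Then*
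$$\widehat\beta:=\frac{\log^2(\lambda_k/\lambda_{4k})}{2\pi^2k}=\beta+o_p(k^{-1/2}).$$

*Proof.* We have $mh_{4k}\to\infty$. Theorem 3.1 and Proposition 2.1 give $\log(\lambda_k/\lambda_{4k})=\pi\sqrt{2\beta k}+o_p(1)$. $\square$

**Remark 5.1** The matrix $R$ is unchanged when the dates are permuted. A common shock thus makes the memory parameter estimable from contemporaneous correlations alone. The rates are logarithmic, however. In the design $N=250$, $\beta=1.4$ of [15], the leading term of (1.2) is only about $1.1$, so lower-order terms matter at such sizes.

## 6 Appendix: an auxiliary lemma and proofs of the propositions

Following Widom [21], we pass from Hankel matrices to an operator on $L^2(\mathbb R)$. With $D:=-\mathrm i\,d/dt$, let
$$\mathcal T:=(2\cosh(t/2))^{-\beta}\,(2\cosh\pi D)^{-1}\,(2\cosh(t/2))^{-\beta}.$$
This operator is positive, injective and of trace class. Quadratic counting laws for similar operators were derived semiclassically in [17]. We use coherent states, as did [14] for the leading term in related problems.

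**Lemma 6.1** *As $L\to\infty$, $\#\{k:\mu_k(\mathcal T)>e^{-L}\}=L^2/(\pi^2\beta)+o(L)$.*

*Proof.* Let $\psi(t):=\pi^{-1/4}e^{-t^2/2}$ and $\mathcal U_{q,p}f(t):=e^{\mathrm ipt}f(t-q)$. For $q,p\ge0$,
$$\mathcal T_{q,p}:=e^{\beta q+\pi p}\,\mathcal U_{q,p}^*\mathcal T\,\mathcal U_{q,p}=BB^*,\qquad B:=\phi_q(t)\chi_p(D),$$
where
$$\phi_q(t):=e^{-\beta t/2}(1+e^{-t-q})^{-\beta},\qquad\chi_p(s):=e^{-\pi s/2}(1+e^{-2\pi(s+p)})^{-1/2}.$$
We have $\chi_p(s)^{\pm2}\le2e^{\pi|s|}$. The functions $\phi_q^{\pm1}$ are analytic on $|\operatorname{Im}t|\le\pi/2$ and are bounded there by $Ce^{C|t|}$, uniformly in $q$.

Let $\mathcal D$ be the span of the functions $e^{-t^2/2+zt}$, $z\in\mathbb C$, and take $f\in\mathcal D$. By a contour shift, the $L^2(e^{\pi|s|}ds)$ norm of the Fourier transform of $\phi_q^{\pm1}f$ is controlled by the $L^2$ norms of $\phi_q^{\pm1}f$ on the lines $\operatorname{Im}t=\pm\pi/2$. Hence $B^*f$ and $B^{-1}f$ are bounded in $L^2$, uniformly in $q,p$. The same estimate and dominated convergence give, as $q,p\to\infty$,
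$$B^*f\to e^{-\pi D/2}e^{-\beta t/2}f,\qquad B^{-1}f\to e^{\pi D/2}e^{\beta t/2}f.\tag{6.1}$$

Define the self-adjoint operator
$$\mathcal T_\infty:=e^{-\mathrm i\beta t^2/(2\pi)}e^{-\pi D}e^{\mathrm i\beta t^2/(2\pi)}.$$
For $f\in\mathcal D$ we have $\mathcal T_\infty f(t)=e^{-\beta t-\mathrm i\pi\beta/2}f(t+\mathrm i\pi)$. Thus $\mathcal T_\infty$ preserves $\mathcal D$ and agrees there with $e^{-\beta t/2}e^{-\pi D}e^{-\beta t/2}$. Since $\|(1+BB^*)^{-1}B\|\le1/2$, (6.1) implies
$$(1+\mathcal T_{q,p})^{-1}(1+\mathcal T_\infty)f-f=(1+BB^*)^{-1}B\,(B^{-1}\mathcal T_\infty f-B^*f)\to0.$$

Multiplication by $e^{\mathrm i\beta t^2/(2\pi)}$ followed by the Fourier transform maps $(1+\mathcal T_\infty)\mathcal D$ onto the span of $(1+e^{-\pi s})e^{-ws^2+zs}$, $z\in\mathbb C$, for a fixed $w$ with $\operatorname{Re}w>0$. This span is dense by uniqueness of Fourier transforms. Therefore $(1+\mathcal T_{q,p})^{-1}\to(1+\mathcal T_\infty)^{-1}$ strongly.

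Let $\zeta_{q,p}$ be a random variable whose law is the spectral measure of $-\log\mathcal T_{q,p}$ in $\psi$. As $q,p\to\infty$, this law converges to the spectral measure of $-\log\mathcal T_\infty$ in $\psi$, which is centered normal. Furthermore, for all $q,p\ge0$,
$$\mathrm Ee^{|\zeta_{q,p}|}\le\|B^*\psi\|^2+\|B^{-1}\psi\|^2\le C.\tag{6.2}$$

Every bounded positive operator $M$ satisfies
$$\operatorname{tr}M=\frac1{2\pi}\iint\langle M\mathcal U_{q,p}\psi,\mathcal U_{q,p}\psi\rangle\,dq\,dp.$$
Take $M=\mathbf 1(\mathcal T>e^{-L})$. The four quadrants contribute equally, since $\mathcal T$ commutes with reflection and complex conjugation. Substituting $\beta q=r(L-s)$ and $\pi p=(1-r)(L-s)$, we obtain
$$\operatorname{tr}M=\frac2{\pi^2\beta}\int_0^1\int_{-\infty}^L(L-s)\Pr(\zeta_{q,p}<s)\,ds\,dr.$$
Replacing the probability by $\mathbf 1(s>0)$ gives $L^2/(\pi^2\beta)$. By (6.2) and dominated convergence, the error divided by $L$ tends to a multiple of $\int(\Pr(\zeta<s)-\mathbf 1(s>0))\,ds$, with $\zeta$ centered normal. This integral is zero. $\square$

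*Proof of Proposition 2.1.* Write $\mu_k[w]$ for the eigenvalues of $(\int_0^1x^{j+l}w(x)\,dx)_{j,l\ge0}$. They are monotone in $w$. Deleting the first $j$ rows and columns gives
$$\mu_{k+j}[w]\le\mu_k[x^{2j}w].\tag{6.3}$$

The operator $(2\cosh\pi D)^{-1}$ has kernel $(4\pi)^{-1}\operatorname{sech}((t-t')/2)$, and
$$\operatorname{sech}\frac{t-t'}2=\Big\langle\varphi\Big(\tanh\frac t2\Big),\varphi\Big(\tanh\frac{t'}2\Big)\Big\rangle.\tag{6.4}$$
Hence $2\pi4^\beta\mathcal T$ has the same nonzero eigenvalues as $(\int_{-1}^1y^{j+l}(1-y^2)^\beta dy)_{j,l\ge0}$. This matrix splits into even and odd blocks. After the substitution $x=y^2$, they correspond to the weights $w_0:=x^{-1/2}(1-x)^\beta$ and $xw_0$.

By (6.3), $\mu_{k+1}[w_0]\le\mu_k[xw_0]\le\mu_k[w_0]$. Lemma 6.1 gives $-\log\mu_k(\mathcal T)=\pi\sqrt{\beta k}+o(1)$, so
$$\mu_k[w_0]=2\pi4^\beta\mu_{2k-1}(\mathcal T)\sim2\pi4^\beta e^{-\pi\sqrt{2\beta k}}.$$

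The matrix $H_\omega$ corresponds to $w:=(1-x^2)\omega g$. Put $w_1:=2g_1\omega(1)w_0$. By A₄, the ratio $w/w_1$ lies between $x^\alpha/C$ and $C$, and it tends to 1 as $x\uparrow1$. Given $\varepsilon>0$, there is therefore a $j$ with $x^{2j}w\le(1+\varepsilon)w_1$ and $x^{2j}w_1\le(1+\varepsilon)w$. By (6.3),
$$(1+\varepsilon)^{-1}\mu_{k+j}[w_1]\le\mu_k[w]\le(1+\varepsilon)\mu_{k-j}[w_1].$$
Letting $k\to\infty$ and then $\varepsilon\downarrow0$ proves the equivalence. Inverting it gives (2.1). $\square$

*Proof of Proposition 2.2.* (i) Let $Z_{it}:=(1-a_i^2)^{1/2}(b_i^2+c_i^2)^{-1/2}X_i(t)$. Given the coefficients, this is an AR(1) process with unit variance and uniformly bounded fourth moment, and
$$\operatorname{cov}(Z_{i0}^2,Z_{it}^2)=a_i^{2|t|}\operatorname{var}Z_{i0}^2.$$
Let $\bar Z_i$ and $\overline{Z_i^2}$ be its first two sample moments. Then
$$\mathrm E\big[(\overline{Z_i^2}-1)^2+(\bar Z_i)^2\big]\le C\,\mathrm E\ell(a)/n.$$
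If $s_i$ is the sample standard deviation, the $i$th row of $Y-n^{-1/2}Z$ has norm at most $|1-s_i|+|\bar Z_i|\le|\overline{Z_i^2}-1|+2|\bar Z_i|$. Thus $\mathrm E\|Y-n^{-1/2}Z\|_F^2\le CN/n$. Also,
$$n^{-1}\mathrm E\|Z-AF-W\|_F^2=\kappa N\sum_{k>d}h_k\le\frac Nm\sum_{k>d}h_k^{1-1/\beta_1}\le\frac{CN}m.$$
This proves the bound for $\Delta$.

For $W$ we use [13, Theorem 3.5(a)]. It states that a vector $\xi$ of independent standardized sub-Gaussian variables and a set $\mathcal M$ of matrices satisfy
$$\mathrm E\sup_{M\in\mathcal M}\|M\xi\|^2\le C\Big(\gamma_2(\mathcal M,\|\cdot\|)^2+\sup_{M\in\mathcal M}\|M\|_F^2\Big).$$
Here $\gamma_2$ is Talagrand's functional and $C$ depends only on the sub-Gaussian constant. The bound extends to our infinite moving averages by truncation.

Given the coefficients, write $W^\top f=M_f\xi$ for $f\in\mathbb R^N$. The map $f\mapsto M_f$ is linear, and $M_fM_f^\top=\sum_if_i^2\sigma_i^2(a_i^{|s-t|})_{s,t\le n}$. Hence $\|M_f\|_F^2\le n\|f\|^2$ and $\|M_f\|^2\le\sum_if_i^2\ell(a_i)$.

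On the unit ball, the operator metric is thus dominated by that of a Gaussian process with expected supremum at most $(\sum_i\ell(a_i))^{1/2}$. The majorizing measure theorem [13, (2.2)] gives $\gamma_2^2\le C\sum_i\ell(a_i)$. Taking expectations yields $\mathrm E\|W\|^2\le C(N+n)$.

(ii) Fix $\beta_2\in(\beta_1,\beta)$ and let $J:=\lceil m^{\beta_2/\beta}\rceil$. For $k\le d$,
$$\sum_{j\ge J}e_k(j)^2\le h_k^{-1}\sum_{j\ge J}H_{jj}=h_k^{-1}\mathrm Ea^{2J}\le Cm^{\beta_1-\beta_2}.$$
Let $F_t$ be the $t$th column of $F$, and fix a lag $l\ge0$. Truncating the moving averages at $J$ changes $n^{-1}\sum_tF_tF_{t+l}^\top$ by at most $Cdm^{(\beta_1-\beta_2)/2}=o(1)$ in expected Frobenius norm.

After truncation, each entry is an average of $(J+l)$-dependent variables with bounded variance, by A₁. The variances of the entries sum to $O(d^2J/n)=o(1)$. Therefore
$$\Big\|n^{-1}\sum_{t=1}^nF_tF_{t+l}^\top-\mathrm EF_0F_l^\top\Big\|\to_p0.$$
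Reading $t+l$ modulo $n$ changes the average by $O_p(d/n)$. Since $\mathrm EF_{k0}F_{k'l}=\sum_je_k(j)e_{k'}(j+l)$, the claim holds for trigonometric polynomials, including $v=1$. The general case follows by uniform approximation.

(iii) We use the regularized leverage familiar from kernel regression [6],
$$q(x):=\langle(H+\tau)^{-1}\varphi(x),\varphi(x)\rangle\le1/\tau.$$
The matrix $\Xi$ is the centered average of $N$ i.i.d. rank-one matrices with Frobenius norms at most $Cq(a_i)$. It thus suffices to prove $\mathrm Eq(a)^2\le C/\tau$.

For $0<s\le1/2$, let $I:=[x,x+s(1-x)]$ and $\varphi_I:=\mathrm E[\varphi(a)\mid a\in I]$. Jensen's inequality gives $\varphi_I\varphi_I^\top\le H/\Pr(a\in I)$. By (6.4), $\|\varphi'(x)\|=1/(1-x^2)$, so $\|\varphi(x)-\varphi_I\|\le2s$. Hence
$$q(x)\le\frac2{\Pr(a\in I)}+\frac{8s^2}\tau.$$

For $x\ge1/2$ we have $\Pr(a\in I)\ge s(1-x)^\beta/C$. Put $y:=(1-x)^\beta/\tau$. When $y\ge1$, the choice $s=y^{-1/3}/2$ gives $q(x)\le C\tau^{-1}y^{-2/3}$. Thus
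$$\int_{1/2}^1q^2g\,dx\le\frac C\tau\int_0^\infty\min(1,y^{-4/3})\,dy\le\frac C\tau.$$

For $x<1/2$ we have $\Pr(a\in I)\ge s^\alpha/C$. The choice $s=\tau^{1/(\alpha+2)}/2$ gives $q(x)\le C\tau^{-\alpha/(\alpha+2)}$. Finally, by Proposition 2.1,
$$\mathrm Eq(a)=\sum_k\frac{h_k}{h_k+\tau}\le\sum_k(h_k/\tau)^{2/(\alpha+2)}\le C\tau^{-2/(\alpha+2)}.$$
Hence $\int_0^{1/2}q^2g\,dx\le C/\tau$, which completes the proof. $\square$
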